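# Quantile Spanners for Large-Scale Distributed Clustering with Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that every undirected $n$-vertex graph with non-negative edge lengths and a given set of clients has a subgraph with $O(n\log^3 n)$ edges with the following property. For **every** set of centers and **every** $t$, the $t$-th smallest distance from a client to the centers grows by a factor of at most 45. Preserving individual distances within a constant factor, by contrast, can require $n^{1+\Omega(1)}$ edges.

We call such a graph a *quantile spanner*. It preserves, up to a constant factor, the cost of all solutions to facility location, $p$-median, $p$-means and $p$-center, for every number of outliers at once. For polynomially bounded integer lengths, we construct it with high probability in near-linear sequential time. Allowing shortcut edges, we also construct it in the standard large-scale models:

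- **Implicit metric:** stretch 45, in polylogarithmically many rounds of the Congested Clique and of MPC with $\tilde O(n)$ words per machine, and in $\tilde O(n/k)$ rounds of the $k$-machine model.
- **Explicit metric:** given the full distance matrix, stretch 81, in $O(1)$ rounds of MPC with $\tilde O(n)$ words per machine.

The spanner fits on one machine. With unrestricted local running time, the same round bounds therefore give $O(1)$-approximations for every compactly described clustering problem whose objective is monotone, symmetric and of polynomial growth. Neither the constraints on the centers nor the outlier budget is violated.

## 1 Introduction

In metric clustering, one opens a set $S$ of centers and pays for the distances from a set $C$ of clients to $S$. Facility location also charges for opening each center. The $p$-median, $p$-means and $p$-center problems allow $p$ centers and charge the sum, the sum of squares, and the maximum of the distances, respectively. Charikar et al. [8] introduced versions in which $z$ clients may be left unserved, or in which a client may pay a penalty instead of connecting.

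Inamdar, Pai and Pemmaraju [13] gave distributed $O(1)$-approximations for facility location under both conventions, by adapting the greedy algorithm of Mettu and Plaxton [19]. Distributed algorithms for $p$-median and $p$-center without outliers appear in [3]. Czumaj et al. [11] recently gave constant-round algorithms for Euclidean $p$-median and $p$-means, also without outliers. These algorithms are tailored to their objectives. For $p$-means with outliers, the constant-factor algorithms of [14, 17] are sequential, and the scalable algorithms surveyed in [14] relax $p$ or $z$ or make assumptions about the clusters.

The authors of [13] observe that, when the metric is given by a graph, the main obstacle is learning a sufficient part of it. This paper asks how much is sufficient. If $\tilde O(n)$ words were enough, one machine could hold them, and a single distributed algorithm would serve all of these problems.

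The two usual summaries do not achieve this. A spanner of stretch $\alpha$ needs $n^{1+\Omega(1/\alpha)}$ edges on graphs of large girth [2], so near-linear size forces stretch $\Omega(\log n/\log\log n)$. Coresets and related summaries [12, 20] reduce the number of clients, but they grow with $p$ and still need the distances between the surviving clients and the candidate centers.

We use the fact that clustering objectives do not care which client pays which distance. Let $G=(V,E)$ be a connected undirected graph with non-negative lengths, $n$ vertices, $m$ edges and shortest-path metric $d$. Fix a nonempty client set $C\subseteq V$. For a weighted graph $H$ on $V$, write
$$B_H(S,r)=\{c\in C: d_H(c,S)\le r\},\qquad B(S,r)=B_G(S,r).$$

**Definition 1.** $H$ is an *$\alpha$-quantile spanner* for $(G,C)$ if $d_H\ge d$ and
$$|B_H(S,\alpha r)|\ \ge\ |B(S,r)|\qquad\text{for all nonempty } S\subseteq V \text{ and all } r\ge 0 .$$

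Thus the $t$-th smallest of the numbers $d_H(c,S)$ is at most $\alpha$ times the $t$-th smallest of the numbers $d(c,S)$. No fraction of the clients may be lost, which is what an exact outlier budget requires. We apply this notion to two families of problems.

- **Symmetric clustering.** The clients are divided into $\chi$ groups. The goal is to choose a nonempty set $S$ from a feasible family so as to minimize $o(S)+g\big((d(c,S))_{c\in C}\big)$, where $o,g\ge0$. The function $g$ is non-decreasing and invariant under permutations within groups. For a constant *degree* $b\ge1$, it satisfies $g(ax)\le a^b g(x)$ for all $a\ge1$.

- **Center problems with loads.** The goal is to choose $S$ and assign at least $|C|-z$ clients to it, minimizing the largest assignment distance. Feasibility may depend on $S$ and on the number of clients each center receives.

With $\chi=1$, the first family includes facility location, $p$-median, $p$-means and $p$-center with outliers. It also includes symmetric-norm objectives, and matroid or knapsack constraints on $S$. Polynomially bounded integer penalties are covered, at the cost of a factor 2, by rounding them up to powers of two, which gives $\chi=O(\log n)$. The second family includes capacitated and lower-bounded $p$-center with outliers.

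We call an instance *compact* if $\chi\le\operatorname{polylog} n$ and its data, apart from the metric, consist of $\tilde O(1)$ words per vertex, from which feasibility and cost can be evaluated in $\tilde O(n)$ space.

As in [13], the metric can be specified in two ways.

- **Implicit metric.** The host of each vertex knows its incident edges in $G$.
- **Explicit metric.** The host of each vertex $v$ knows $d(v,u)$ for all $u\in V$, so $G$ is complete.

We use the three synchronous models of [13]. A word has $O(\log n)$ bits, and local running time is not charged.

- **Congested Clique.** There is one machine per vertex. Each pair of machines exchanges one word per round.
- **MPC.** There are $\tilde O(m/n)$ machines. Each stores, sends and receives $\tilde O(n)$ words per round.
- **$k$-machine model.** The vertices are assigned at random to $k\le n$ machines. Each pair of machines exchanges $\operatorname{polylog} n$ bits per round.

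Throughout, "whp" means with probability at least $1-n^{-c}$ for any desired constant $c$.

### 1.1 Main Results

The main result is that quantile spanners escape the girth barrier.

- **Existence (Theorem 8).** Every $(G,C)$ has a 45-quantile spanner that is a subgraph of $G$ with $O(n\log^3 n)$ edges. Stretch below 3 can require $\Omega(n^2)$ edges (Proposition 11).

The algorithmic results assume integer lengths bounded by $\operatorname{poly}(n)$ and hold whp. Each produces $O(n\log^3 n)$ edges.

- **Sequential (Theorem 8).** The subgraph can be found in $\tilde O(m)$ time.
- **Implicit metric (Theorem 13).** A 45-quantile spanner can be delivered to all machines in $\operatorname{polylog} n$ rounds of the Congested Clique or MPC, and in $\tilde O(n/k)$ rounds of the $k$-machine model.
- **Explicit metric (Theorem 16).** An 81-quantile spanner can be delivered to all machines in $O(1)$ rounds of MPC.

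Consequently, every compact instance in either family can be approximated within a constant factor in these numbers of rounds (Corollaries 14 and 17). In this generality the last step is a local exhaustive search. A polynomial-time approximation algorithm can replace it whenever one is available and a machine has the working space to run it. For the two problems of [13], our constants are worse than the ratios $5+\varepsilon$ and $3+\varepsilon$ obtained there for implicit metrics, and we do not improve the $\tilde O(n/k)$ bound.

The proof is an exchange argument. Fix $r$, and consider the clients that have about $D$ clients nearby. We group them into clusters, each with a *core* of at least $D$ clients whose proximity to any center is preserved. We join the clusters by a forest, and we preserve all short connections of a random $\tilde O(1/D)$ fraction of the clients.

An adversary can choose $S$ to avoid the sampled connections, and there are far too many sets $S$ for a union bound. So we look instead at the $q$ clusters whose distance from $S$ in the spanner is moderately larger than $r$. Their cores contain $qD$ clients that the spanner covers and that $B(S,r)$ does not contain. These $q$ clusters also separate the forest into a near part and a far part, so there are only $(2n)^q$ configurations to consider. A union bound over configurations shows that the clients lost are fewer than the clients gained.

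Several ingredients come from earlier work. Nets of balls with many clients are used in [19] and in the spanners with slack of Chan, Dinitz and Gupta [7]. Those spanners may distort the distances from a point to its nearest neighbors, which are the ones that matter when there are many centers. Paying for uncovered clients with other clients goes back to the greedy algorithm of [8] and its matroid version [9], which have access to all the relevant distances. Bateni, Esfandiari and Mirrokni [4] sample elements to sketch coverage functions, at the price of a small loss in coverage. Counting cuts through a spanning tree is an idea of Karger [15]. Our subroutines follow Cohen [10] and Thorup [21], and the treatment of large aspect ratios follows Klein and Subramanian [16]. We know of no earlier summary of near-linear size with the guarantee of Definition 1.

## 2 Sequential Construction of Quantile Spanners

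We first handle a single radius, using subroutines that can be implemented in each model. We then combine the radii and derive the consequences for clustering.

### 2.1 A Single Radius

Fix $r\ge0$. In this subsection $G$ may be a disconnected multigraph, several clients may share a vertex, and $n\ge2$ is any upper bound on both $|V|$ and $|C|$. A client stands for its vertex wherever a vertex is expected. A *link* is a pair $(f,c)\in V\times C$ with $d(f,c)\le r$.

The algorithm uses four subroutines, with accuracy parameters $\gamma,\lambda\ge1$.

- $\mathrm{Near}(U)$ gives each vertex $x$ a vertex $s_U(x)\in U$ and a number $\delta_U(x)$ with
$$d(x,s_U(x))\le\delta_U(x)\le\gamma\, d(x,U).$$
If no member of $U$ is reachable, then $\delta_U(x)=\infty$.
- $\mathrm{Net}(U,\sigma)$ returns a set $N\subseteq U$ whose pairwise distances exceed $\sigma$, such that $d(x,N)\le\lambda\sigma$ for all $x\in U$.
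- $\mathrm{Forest}(U)$ returns a spanning forest of the graph on $U$ formed by the edges of $G$ of length at most $r$.
- $\mathrm{Connect}(R)$, for $R\subseteq C$, returns edges $\{x,c\}$ with $c\in R$, each of length between $d(x,c)$ and $\gamma r$. They include an edge for every link whose client is in $R$.

Let $c_1$ be a sufficiently large constant, and put
$$L=\lceil\log_2 n\rceil+1,\qquad K=\lceil c_1L\ln(2n)\rceil,\qquad \rho=(6\lambda\gamma^4+\gamma)r,\qquad \tau=2\rho+\gamma r .$$

> **Algorithm 1: OneRadius$(r)$.** Start with an empty graph $H$ on $V$.
>
> 1. *Level phase.* For each $j=1,\dots,L-1$, run $\lceil c_1\ln n\rceil$ trials. In a trial, put each client into $U$ independently with probability $2^{-j-2}$ and call $\mathrm{Near}(U)$. Client $c$ scores a *hit* if $\delta_U(c)\le2\gamma^2r$. Let $j(c)$ be the largest $j$ for which $c$ scores a hit in at least half of the trials, or $0$ if there is no such $j$. Let $C_j=\{c:j(c)=j\}$.
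> 2. *Net phase.* For each nonempty $C_j$, compute $N_j=\mathrm{Net}(C_j,6\gamma^3r)$, call $\mathrm{Near}(N_j)$, and let $U_j=\{x:\delta_{N_j}(x)\le\rho\}$. For each $x\in U_j$, add the edge $\{x,s_{N_j}(x)\}$ of length $\delta_{N_j}(x)$ to $H$. Add $\mathrm{Forest}(U_j)$ to $H$.
> 3. *Sampling phase.* Put each client $c$ into $R$ independently with probability $\min\{1,K/2^{j(c)}\}$. Add $\mathrm{Connect}(R)$ to $H$.

Loops are discarded, and only the shortest of any parallel edges is kept. Every edge is at least as long as the distance between its ends, so $d_H\ge d$.

**Claim 2.** *Whp, every client $c$ satisfies $|B(c,2\gamma^2r)|\ge2^{j(c)}$ and $|B(c,2\gamma r)|<2^{j(c)+4}$.*

*Proof.* A hit requires $U$ to meet $B(c,2\gamma^2r)$. If this ball has fewer than $2^j$ clients, that happens with probability less than $1/4$. A hit is certain when $U$ meets $B(c,2\gamma r)$. If this ball has at least $2^{j+3}$ clients, that happens with probability at least $1-e^{-2}>3/4$. By Chernoff's bound, whp the majority of the trials agrees in both cases, for all $c$ and $j$.

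The first inequality follows because either $c$ passed at level $j(c)$, or $j(c)=0$ and $c$ lies in its own ball. The second follows because either $c$ failed at level $j(c)+1$, or $2^{j(c)}\ge n$. ∎

From now on we assume the conclusion of Claim 2.

**Claim 3.** *Whp, $|R\cap B(x,\gamma r)|\le32K$ for every vertex $x$. Hence $H$ has $O(|V|\log^2n)$ edges.*

*Proof.* If $c\in B(x,\gamma r)$, then $B(x,\gamma r)\subseteq B(c,2\gamma r)$, so $2^{j(c)}>|B(x,\gamma r)|/16$. The expected size of $R\cap B(x,\gamma r)$ is therefore at most $16K$, and Chernoff's bound gives the first assertion. The sampling phase then adds at most $32K|V|$ edges. The net phase adds at most $2L|V|$. ∎

Fix a level $j$ with $C_j\neq\emptyset$. For $x\in U_j$, call $h(x)=s_{N_j}(x)$ the *home* of $x$. By construction, $d_H(x,h(x))\le\rho$. The *core* of $a\in N_j$ is $Q_a=B(a,2\gamma^2r)$.

Form a graph on $N_j$ by joining $h(x)$ and $h(y)$ whenever $\{x,y\}$ is an edge of $\mathrm{Forest}(U_j)$. Let $T_j$ be a spanning forest of this graph. The homes, the cores and $T_j$ are all fixed before $R$ is drawn.

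**Claim 4.**

*(a) The cores $Q_a$, $a\in N_j$, are pairwise disjoint and have at least $2^j$ clients each. If $d(x,Q_a)\le r$, then $d_H(x,a)\le\rho$.*

*(b) If $(f,c)$ is a link with $c\in C_j$, then $f,c\in U_j$, and $h(f)$ and $h(c)$ lie in the same tree of $T_j$.*

*(c) The ends of each edge of $T_j$ are within distance $\tau$ in $H$. So are $h(f)$ and $h(c)$, for every link $(f,c)$ with $c\in C_j\cap R$.*

*Proof.* (a) The size bound is Claim 2. The cores are disjoint because net points are more than $6\gamma^3r\ge4\gamma^2r$ apart. If $d(x,Q_a)\le r$, then $d(x,a)\le3\gamma^2r$, so $\delta_{N_j}(x)\le3\gamma^3r\le\rho$. Thus $x\in U_j$ and
$$d(h(x),a)\le3\gamma^3r+3\gamma^2r\le6\gamma^3r .$$
This forces $h(x)=a$.

(b) Every vertex $x$ on a shortest path from $f$ to $c$ satisfies $d(x,N_j)\le r+6\lambda\gamma^3r$, so $\delta_{N_j}(x)\le\rho$. The path therefore lies in $U_j$, and its edges have length at most $r$. Hence $f$ and $c$ are connected in $\mathrm{Forest}(U_j)$, and their homes are connected in $T_j$.

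(c) In both cases $H$ has a path that goes from a home to a vertex, along one edge of length at most $\gamma r$, and on to the other home. Its length is at most $2\rho+\gamma r=\tau$. ∎

We now set up the union bound. A *labeling* of a tree $T$ of $T_j$ is a map $\ell:V(T)\to\{0,1,2,3\}$ under which adjacent vertices have labels differing by at most 1. Let $q(\ell)$ be the number of vertices labeled 1 or 2. Define
$$M(\ell)=\big\{c\in C_j:\ h(c)\in V(T),\ \ \ell(h(c))\ge2,\ \text{ and } \ell(h(f))=0\text{ for some link }(f,c)\big\}.$$

**Claim 5.** *Whp, for every level $j$, every tree $T$ of $T_j$ and every labeling $\ell$ of $T$,*
$$M(\ell)\cap R=\emptyset\quad\Longrightarrow\quad |M(\ell)|\le \frac{q(\ell)\,2^j}{L}.$$

*Proof.* If $q(\ell)=0$, then $\ell$ is constant, because labels 0 and 3 are never adjacent. In that case $M(\ell)=\emptyset$.

Suppose $q(\ell)=q\ge1$. We show that the vertices labeled 1 or 2, together with their labels, determine $T$ and $\ell$. Any one of them identifies $T$. Delete them from $T$. Each remaining component is labeled entirely 0 or entirely 3, and it is adjacent to a deleted vertex. Its label is 0 if that vertex has label 1, and 3 if that vertex has label 2. So each level has at most $(2n)^q$ pairs $(T,\ell)$ with $q(\ell)=q$.

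For a fixed pair, $M(\ell)$ does not depend on $R$. Suppose $|M(\ell)|>q2^j/L$. If $K\ge2^j$, then $M(\ell)\subseteq R$. Otherwise,
$$\Pr[M(\ell)\cap R=\emptyset]\le e^{-K|M(\ell)|/2^j}\le e^{-Kq/L}\le(2n)^{-c_1q}.$$
The total failure probability is at most $L\sum_{q\ge1}(2n)^{(1-c_1)q}$. ∎

We can now compare the clients lost with the clients gained.

**Lemma 6.** *Let $\beta=2\rho+2\tau=(36\lambda\gamma^4+8\gamma)r$. Whp, the graph $H$ built by Algorithm 1 satisfies $|B_H(S,\beta)|\ge|B(S,r)|$ for all nonempty $S\subseteq V$ simultaneously.*

*Proof.* Assume the conclusion of Claim 5. Fix $S$ and write $\phi(x)=d_H(x,S)$. Let
$$X=B(S,r)\setminus B_H(S,\beta),\qquad Y=B_H(S,\beta)\setminus B(S,r).$$
We must show that $|X|\le|Y|$. Fix a level $j$ with $C_j\ne\emptyset$, and label each $a\in N_j$ by
$$\ell(a)=\begin{cases}0&\text{if }\phi(a)\le\rho,\\ 1&\text{if }\rho<\phi(a)\le\rho+\tau,\\ 2&\text{if }\rho+\tau<\phi(a)\le\rho+2\tau,\\ 3&\text{otherwise.}\end{cases}$$
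By Claim 4(c), the restriction $\ell_T$ of $\ell$ to any tree $T$ of $T_j$ is a labeling. Let $Z$ be the set of points of $N_j$ labeled 1 or 2.

*Lost clients.* Let $c\in X\cap C_j$, and choose $f\in S$ with $d(f,c)\le r$. Then $\phi(h(f))\le\rho$ and $\phi(h(c))>\beta-\rho=\rho+2\tau$. By Claim 4(b), both homes lie in one tree $T$. Hence $c\in M(\ell_T)$.

No set $M(\ell_T)$ meets $R$. Indeed, let $(f,c)$ be a link with $c\in C_j\cap R$ and $\ell(h(f))=0$. Claim 4(c) gives $\phi(h(c))\le\rho+\tau$, so $\ell(h(c))\le1$. Applying Claim 5 to each tree, we obtain
$$|X\cap C_j|\ \le\ \sum_T \frac{q(\ell_T)\,2^j}{L}\ =\ \frac{|Z|\,2^j}{L}. \tag{1}$$

*Gained clients.* Let $a\in Z$ and $c\in Q_a$. By Claim 4(a), $\phi(c)\le\phi(a)+\rho\le\beta$. If some $f\in S$ had $d(f,c)\le r$, then Claim 4(a) would give $\phi(a)\le d_H(f,a)\le\rho$, contrary to $a\in Z$. Thus $Q_a\subseteq Y$. The cores are disjoint and have at least $2^j$ clients each, so
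$$|Y|\ \ge\ |Z|\,2^j. \tag{2}$$

Together, (1) and (2) give $|X\cap C_j|\le|Y|/L$. There are $L$ levels, so $|X|\le|Y|$. ∎

### 2.2 All Radii

Nets can be computed from nearest-source queries by the method of [21, 3]. We include the proof in order to fix the parameters.

**Lemma 7.** *Whp, $\mathrm{Net}(U,\sigma)$ with $\lambda=\gamma^2$ can be computed using $O(\log^3n)$ calls to $\mathrm{Near}$.*

*Proof.* Initially $N=\emptyset$ and all vertices of $U$ are active. For $\Delta=2^{L-1},\dots,2,1$, repeat the following steps $O(\log n)$ times.

1. Mark each active vertex with probability $1/(4\Delta)$.
2. For each bit position and each bit value, call $\mathrm{Near}$ on the marked vertices whose identifier has that value in that position.
3. Add a marked vertex $v$ to $N$ if every one of these calls on a set not containing $v$ returned $\delta(v)>\gamma\sigma$.
4. Call $\mathrm{Near}(N)$, and deactivate each $x$ with $\delta_N(x)\le\gamma^2\sigma$.

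Any two identifiers differ in some bit, so vertices added together are more than $\sigma$ apart. A vertex that stays active is more than $\gamma\sigma$ from $N$, which separates vertices added at different times. A deactivated vertex is within $\gamma^2\sigma$ of $N$. It remains to show that all vertices are eventually deactivated.

Call two active vertices *neighbors* if their distance is at most $\gamma\sigma$, counting each vertex as its own neighbor. A marked vertex with no other marked neighbor joins $N$, and all its neighbors are then deactivated.

Suppose every active vertex has at most $\Delta$ neighbors, and $x$ has more than $\Delta/2$. For a neighbor $u$ of $x$, consider the event that $u$ is the only marked vertex among the neighbors of $x$ and of $u$. These events are disjoint. So $x$ is deactivated with probability at least
$$\frac\Delta2\cdot\frac1{4\Delta}\Big(1-\frac1{4\Delta}\Big)^{2\Delta}\ge\frac1{16}.$$
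After $O(\log n)$ repetitions, whp every active vertex has at most $\Delta/2$ neighbors. After the stage $\Delta=1$, no vertex is active. ∎

For integer lengths at most $W=\operatorname{poly}(n)$, let $\mathcal R$ consist of $0$ and the powers $1.01^i$, $i\ge0$, up to the first that is at least $nW$. Then $|\mathcal R|=O(\log n)$. For every $r\ge0$ there is an $r'\in\mathcal R$ with $r'\le1.01r$ and $B(S,r)\subseteq B(S,r')$ for all $S$. By Claim 3 and Lemma 6, the union of the outputs of Algorithm 1 over $\mathcal R$ is, whp, a quantile spanner with $O(n\log^3n)$ edges and stretch
$$\alpha=1.01\,(36\lambda\gamma^4+8\gamma). \tag{3}$$

**Theorem 8.** *For every connected undirected graph $G$ with non-negative lengths and every client set $C$, some subgraph of $G$ with $O(n\log^3n)$ edges is a 45-quantile spanner. If the lengths are integers bounded by $\operatorname{poly}(n)$, such a subgraph can be found whp in $\tilde O(m)$ time.*

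*Proof.* Take $\gamma=\lambda=1$, so that $\beta=44r$. Implement $\mathrm{Near}$ by Dijkstra's algorithm and $\mathrm{Net}$ by Lemma 7.

*Obtaining a subgraph.* In the net phase, replace the edges $\{x,s_{N_j}(x)\}$ by the shortest-path forest rooted at $N_j$. This forest has fewer than $|V|$ edges. In the sampling phase, run Dijkstra's algorithm from each $c\in R$ up to radius $r$, and add the resulting tree. By Claim 3, each vertex lies in at most $32K$ of these trees. So the trees have at most $32K|V|$ edges in total and take $\tilde O(m)$ time to build.

These replacements do not increase any distance in $H$, so Lemma 6 still holds. For integer lengths, the theorem now follows from (3).

*Arbitrary lengths.* Let $P$ be a minimum spanning tree of $G$. For $r=1.01^i$ with $i\in\mathbb Z$, form $G_r$ by contracting the edges of $P$ of length at most $r/(100n)$, and deleting loops and all edges longer than $r$. Clients move with their vertices. Let $n_r$ be the number of non-isolated vertices of $G_r$.

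The ends of any edge of length at most $r$ are joined in $P$ by edges of length at most $r$. So each non-isolated vertex of $G_r$ is incident to an edge of $P$ with length in $(r/(100n),\,r]$. Each edge of $P$ lies in this range for $O(\log n)$ values of $r$. Hence $\sum_r n_r=O(n\log n)$.

Apply the single-radius construction to the non-isolated part of $G_r$, obtaining a subgraph $H_r$ with $O(n_r\log^2n)$ edges. The inequality of Lemma 6 extends to all of $G_r$, since a client at an isolated vertex is counted on either side exactly when that vertex is a center. Let $H$ consist of $P$ and the edges of all the $H_r$. It has $O(n\log^3n)$ edges.

A path of length at most $r$ in $G$ becomes a walk of length at most $r$ in $G_r$. A simple path in $H_r$ lifts to a path in $H$ by inserting fewer than $n$ contracted edges, of total length at most $r/100$. Therefore
$$|B_H(S,44.01\,r)|\ge|B(S,r)|$$
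for each of these radii. Any positive radius can be rounded up to one of them, and $44.01\cdot1.01<45$. Radius zero is handled by $P$, which preserves zero distances. ∎

### 2.3 Clustering on a Quantile Spanner

**Lemma 9.** *Consider a symmetric clustering problem of degree $b$. Let $H$ be the union of $\alpha$-quantile spanners, one for each group of clients. Then every feasible $S$ satisfies*
$$\mathrm{cost}_G(S)\le\mathrm{cost}_H(S)\le\alpha^b\,\mathrm{cost}_G(S).$$

*Proof.* The first inequality holds because $d\le d_H$ and $g$ is non-decreasing. For the second, fix a group and let $r$ be the $t$-th smallest value of $d(c,S)$ in it. By Definition 1, at least $t$ clients of the group have $d_H(c,S)\le\alpha r$. So after a permutation within each group, the vector $(d_H(c,S))_c$ is coordinatewise at most $\alpha\,(d(c,S))_c$. The symmetry, monotonicity and growth bound of $g$ finish the proof. ∎

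**Lemma 10.** *Let $H$ be an $\alpha$-quantile spanner. Suppose some clients are assigned to centers within distance $r$ in $G$, and center $f$ receives $u_f$ of them. Then there is an assignment within distance $\alpha r$ in $H$ under which each $f$ again receives exactly $u_f$ clients.*

*Proof.* For every nonempty set $S'$ of centers,
$$\sum_{f\in S'}u_f\le|B(S',r)|\le|B_H(S',\alpha r)|.$$
This is Hall's condition for matching $u_f$ copies of each center $f$ to distinct clients within distance $\alpha r$ in $H$. ∎

The next proposition records two limits. The stretch cannot approach 1, and Lemma 10 cannot be extended from the largest assignment distance to the total.

**Proposition 11.**

*(a) For $\alpha<3$ and even $n$, some instances require $n^2/4$ edges in every $\alpha$-quantile spanner.*

*(b) Let $C=V$. Suppose a subgraph $H$ preserves, within a factor $\alpha$, the minimum total assignment distance for every prescribed vector of loads. Then $H$ is an ordinary $\alpha$-spanner.*

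*Proof.* (a) Take $K_{n/2,n/2}$ with unit lengths, and let one side be $C$. For $f$ on the other side, the choice $S=\{f\}$, $r=1$ forces $d_H(f,c)<3$ for every client $c$. Since $d_H\ge d$, any path from $f$ to $c$ with more than one edge has length at least 3. So $H$ contains every edge $\{f,c\}$.

(b) Give $u$ load 2, give $v$ load 0, and give every other vertex load 1. By the triangle inequality, the minimum total assignment distance in any metric equals the distance between $u$ and $v$. ∎

## 3 Distributed Quantile Spanners: Implicit Metric

In this section and the next, lengths are non-negative integers bounded by $\operatorname{poly}(n)$. We describe the $k$-machine algorithm first, and then transfer it to the other two models.

### 3.1 The $k$-Machine Algorithm

The only shortest-path tool we need is the following consequence of the algorithm of Becker et al. [5]. It is Lemma 4 of [3]. Its implementation in the Congested Clique and in MPC is described in [13, Section 3.2].

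**Lemma 12 ([5, 3, 13]).** *For every constant $\gamma>1$, $\mathrm{Near}(U)$ can be computed whp so that the host of each vertex $x$ learns $s_U(x)$ and $\delta_U(x)$. This takes $\tilde O(n/k)$ rounds in the $k$-machine model, and $\operatorname{polylog} n$ rounds in the Congested Clique and in MPC.*

To *publish* means to make $\tilde O(1)$ words per vertex known to all machines. Whp each machine hosts $\tilde O(n/k)$ vertices, so publishing takes $\tilde O(n/k)$ rounds. We publish all random choices and the output of every subroutine. Every machine can then follow Algorithm 1 and knows $H$ at the end.

Set $\gamma=1.001$ and $\lambda=\gamma^2$. Lemmas 12 and 7 provide $\mathrm{Near}$ and $\mathrm{Net}$. The other two subroutines are implemented as follows.

**Forest.** We use Borůvka's method. All machines know the current components. Each vertex publishes one eligible edge leaving its component, if it has one, and all machines merge components by the same rule. Each phase at least halves the number of components that have an eligible outgoing edge, so $O(\log n)$ phases suffice.

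**Connect.** Repeat the following $O(K\log n)$ times. Form $R'$ by keeping each member of $R$ with probability $1/(64K)$, and call $\mathrm{Near}(R')$. For each $x$ with $\delta_{R'}(x)\le\gamma r$, add the edge $\{x,s_{R'}(x)\}$ of length $\delta_{R'}(x)$.

To see that this is correct, let $(f,c)$ be a link with $c\in R$. By Claim 3, in each repetition $R'\cap B(f,\gamma r)=\{c\}$ with probability at least
$$\frac1{64K}\Big(1-\frac1{64K}\Big)^{32K}\ge\frac1{128K}.$$
In that event $\delta_{R'}(f)\le\gamma r$ and $s_{R'}(f)=c$. So whp every required edge is added.

Over all $r\in\mathcal R$, the algorithm consists of $\operatorname{polylog} n$ calls to $\mathrm{Near}$ and $\operatorname{polylog} n$ publishing steps. It therefore takes $\tilde O(n/k)$ rounds. By (3), its stretch is $1.01(36\gamma^6+8\gamma)<45$.

### 3.2 The Congested Clique and MPC Algorithms

Publishing takes $\operatorname{polylog} n$ rounds in the Congested Clique. In MPC it takes $O(1)$ rounds: the words are first spread evenly over the machines, and each machine then sends its share to all the others. The published data total $\tilde O(n)$ words, so they fit on every machine. Together with Lemma 12, this gives the following theorem.

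**Theorem 13.** *For an implicit metric with polynomially bounded integer lengths, a 45-quantile spanner with $O(n\log^3n)$ edges can be computed and delivered to all machines whp in*

- *$\tilde O(n/k)$ rounds of the $k$-machine model;*
- *$\operatorname{polylog} n$ rounds of the Congested Clique;*
- *$\operatorname{polylog} n$ rounds of MPC, with $\tilde O(n)$ words per machine and $\tilde O(m)$ words in total.*

**Corollary 14.** *Under the same assumptions and within the same bounds, with unrestricted local running time, one can compute whp a $45^b$-approximation for any compact symmetric clustering instance of degree $b$. One can likewise compute a 45-approximation for any compact center problem with loads.*

*Proof.* Build a spanner for each client group, and publish the rest of the instance. Every machine runs the same exhaustive search on the union $H$, using $\tilde O(n)$ space, and finds an optimal solution under $d_H$. This solution includes the assignment and the choice of outliers. Its true cost is at most its cost in $H$. By Lemma 9 or Lemma 10, its cost in $H$ is within the stated factor of the true optimum. ∎

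Any sequential $\mu$-approximation for general metrics can replace the exhaustive search, multiplying the ratio by $\mu$. For example, the algorithms of [17] and [14] give constant factors in polynomial local time for $p$-median and $p$-means with outliers, using at most $p$ centers and $z$ outliers. The machine running such an algorithm needs that algorithm's working space, which may exceed $\tilde O(n)$. This matters only in MPC, since the other two models do not limit local memory.

## 4 Distributed Quantile Spanners: Explicit Metric

An explicit metric is a complete graph, so Theorem 13 applies to it. In MPC we can do better by running all radii and all levels in parallel. There are now $n$ machines, each holding one row of the distance matrix and $\tilde O(n)$ words of memory.

We use two known results. A *2-ruling set* is an independent set that is within two hops of every vertex.

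**Lemma 15.**

*(a) (Cambus, Kuhn, Pai and Uitto [6].) A 2-ruling set of a graph with $n$ vertices and $m$ edges can be found whp in $O(1)$ MPC rounds, with $O(n)$ words per machine and $O(n+m)$ words in total.*

*(b) (Ahn, Guha and McGregor [1].) Using a common random seed, each vertex can compute a sketch of $\operatorname{polylog} n$ bits from its incident edges, such that a spanning forest can be recovered whp from the sketches in $\tilde O(n)$ space.*

Take $\gamma=1$ and $\lambda=2$. Once a set $U$ has been published, the host of $x$ computes $\mathrm{Near}(U)$ exactly from its own row. Algorithm 1 then runs in four stages, each performed for all $r\in\mathcal R$ and all levels at once.

1. Publish the random sets of the level phase. Each client computes and publishes its levels.
2. For each pair $(r,j)$, find a 2-ruling set of the graph on $C_j$ that joins clients at distance at most $6r$, and publish it. Its members are more than $6r$ apart, and every client of $C_j$ is within $12r$ of one of them. So it is a valid output of $\mathrm{Net}(C_j,6r)$.
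3. Each vertex publishes its homes and its distances to them, which determine the sets $U_j$. It then sends its sketches for the graphs that define $\mathrm{Forest}(U_j)$ to one machine, which recovers the forests.
4. Draw and publish the samples $R$. Each vertex $f$ publishes its edges to $R\cap B(f,r)$, of which there are at most $32K$ per radius by Claim 3. The forests are published as well.

There are $O(\log^2n)$ pairs $(r,j)$. Each machine simulates its role in all the corresponding instances of Lemma 15 at the same time. This multiplies its memory and traffic by $O(\log^2n)$, so both remain $\tilde O(n)$. Each stage therefore takes $O(1)$ rounds. By (3), the stretch is $1.01\cdot80<81$.

**Theorem 16.** *Given the full distance matrix, with polynomially bounded integer entries, an 81-quantile spanner with $O(n\log^3n)$ edges can be computed and delivered to all machines whp in $O(1)$ rounds of MPC with $\tilde O(n)$ words per machine.*

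The spanners for polylogarithmically many client groups can be built in parallel in the same way. The proof of Corollary 14 then gives the following.

**Corollary 17.** *In the setting of Theorem 16, with unrestricted local running time, $O(1)$ rounds suffice whp for an $81^b$-approximation to any compact symmetric clustering instance of degree $b$. They also suffice for an 81-approximation to any compact center problem with loads.*

## 5 Conclusion and Open Questions

Up to a constant factor, the information that symmetric clustering needs from a metric fits in $\tilde O(n)$ words, whatever the number of centers or outliers. This information can be collected with the shortest-path and ruling-set tools already used for distributed facility location.

We do not know whether $O(n)$ edges suffice for constant stretch. That is the size at which a spanner can be gathered in $O(1)$ rounds of the Congested Clique. The best stretch achievable with near-linear size lies between 3 and 45. Finally, our algorithms place the whole spanner on one machine. It would be interesting to construct and use it with $n^{\varepsilon}$ words per machine, for a comparably broad class of objectives.
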